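\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{The Worst-Case Height of Singular Witnesses for Non-SNS Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square sign pattern that is not sign-nonsingular is the pattern of a
singular integer matrix. We ask how large the entries of that matrix must
be. For patterns of order $n$, the worst-case answer is
$(1+o(1))\,n/\ln n$. A deterministic polynomial-time algorithm attains this
bound, and an explicit pattern requires it. The logarithm comes from a
trade-off with the null vector. If its entries must be integers of absolute
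value at most $g\le n$, the worst-case answer is $(1+o(1))\,n/H_g$, where
$H_g$ is the $g$th harmonic number. For $(n+k)\times n$ patterns with
$0\le k=o(n)$ that allow dependent columns, the answer with unrestricted null
vectors is $(1+o(1))\,n/\ln(n/(k+1))$. The main step chooses the signs of the
null vector together with a column order, so that every row meeting its
support has terms of both signs among its last few entries. We also prove
that it is NP-complete to decide whether a square pattern has a singular
integer realization with entries of absolute value at most $2$.
\end{abstract}

\begin{keyword}
sign-nonsingular matrix \sep sign pattern \sep integer realization \sep
height \sep hypergraph colouring
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A\in\{-1,0,+1\}^{m\times n}$ be a sign pattern, and let $\Q(A)$ be the
set of real matrices with these entry signs. A \emph{witness} for $A$ is a
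pair $(B,z)$ with
\[
  B\in\Q(A)\cap\Z^{m\times n},\qquad z\in\Z^n\setminus\{0\},\qquad Bz=0.
\]
We call $A$ \emph{dependent} if it has a witness. A square pattern is
dependent exactly when it is not \emph{sign-nonsingular} (SNS), that is, when
some member of $\Q(A)$ is singular. The \emph{height} $\|\cdot\|$ of a matrix
or vector is the largest absolute value of an entry.

SNS patterns can be recognized in polynomial time \cite{RST,McCuaig}. Building
on this, Jiang, Gao, and Cai \cite[Theorem~1]{JGC} gave a deterministic
polynomial-time algorithm that either reports that a square pattern is SNS or
returns a witness. Their bounds are $O(n^2\log n)$ bits for each entry of $B$
and $O(n^3\log n)$ bits for each entry of $z$.

How small can a witness be made? A classical criterion, recalled in
Section~\ref{sec:relation}, gives $\|B\|\le n-1$ and $\|z\|=1$ for $n\ge2$.
This looks hard to improve, since one entry of a row may have to cancel all
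the others. Nevertheless, every dependent square pattern admits a witness
that beats this bound by a factor of about $\ln n$, and no larger factor is
possible in general.

\begin{theorem}
\label{thm:main}
For $n\ge3$, every non-SNS pattern of order $n$ has a witness, computable in
deterministic polynomial time, with
\[
  \|B\|\le\frac{n}{\ln n}+(2+o(1))\frac{n\ln\ln n}{\ln^2 n},
  \qquad \|z\|\le\frac{n}{\ln^2 n}.
\]
There is a non-SNS pattern of order $n$ for which every witness satisfies
\[
  \|B\|\ge\frac{n}{\ln n}+(1-o(1))\frac{n\ln\ln n}{\ln^2 n}.
\]
\end{theorem}

The construction lets the magnitudes in $z$ grow roughly geometrically along
an order of the columns. One term of a row can then cancel all earlier terms
with a coefficient of about $n/\ln n$. For this to work, each row must have
terms of both signs near its end. The signs of a given null vector may admit
no such order, so we change the signs while building the order. A congruence
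argument then makes each row sum exactly zero.

The method also gives a trade-off between the two heights, and it applies to
rectangular patterns. Put $H_g=1+1/2+\dots+1/g$. Let $f(n,k,g)$ be the least
$h$ such that every dependent $(n+k)\times n$ pattern has a witness with
$\|B\|\le h$ and $\|z\|\le g$.

\begin{theorem}
\label{thm:tradeoff}
Let $0\le k\le n-2$ and $1\le g\le n$ be integers, and put
$d=4k+2\lfloor\log_2(n+k)\rfloor+4$. Then
\[
  \frac{n-k-1-g}{H_g}\le f(n,k,g)\le\frac{n+dg}{H_g}+3g.
\]
Given any witness for an $(n+k)\times n$ pattern, a witness with $\|z\|\le g$
that meets the upper bound can be computed in deterministic polynomial time.
\end{theorem}

Corollary~\ref{cor:uniform} gives the asymptotic value of $f$ for all $g$
whenever $k=o(n)$. These bounds are optimal in the worst case. Finding the
optimum for an individual pattern is hard.

\begin{theorem}
\label{thm:hard}
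It is NP-complete to decide whether a square non-SNS pattern has a witness
with $\|B\|\le2$.
\end{theorem}

\section{Relation to previous work}
\label{sec:relation}

For $x\in\{-1,0,+1\}^n$, the \emph{terms} of row $r$ are the nonzero products
$A_{rj}x_j$. The row is \emph{mixed} if it has terms of both signs. A nonzero
$x$ is a \emph{balancing signing} if every row is mixed or has no terms.
Classically, some member of $\Q(A)$ has dependent columns if and only if a
balancing signing exists \cite{KLM,BS}; see also \cite[Theorem~4]{McCuaig}.

The proof is short. The sign vector of a nonzero null vector is balancing.
Conversely, if a row has $a\ge1$ positive and $b\ge1$ negative terms, give the
former magnitude $b$ and the latter magnitude $a$. With magnitude $1$ on the
remaining nonzero entries, this is a witness with $z=x$ and $\|B\|\le n-1$
for $n\ge2$. We regard this bound as folklore. It is already smaller than the
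bounds in \cite{JGC}, and it is the benchmark that Theorem~\ref{thm:main}
improves.

No improvement is possible if the signing must be kept. Consider the pattern
with positive diagonal and negative entries elsewhere. The all-ones signing
is balancing. For any positive null vector, the row of its smallest coordinate
forces $\|B\|\ge n-1$.

Work on the minimum rank of sign patterns has mainly asked whether rational
realizations exist \cite{Arav}. The closest height bound we know is that of
Li et al.\ \cite{Li}, who realize patterns of minimum rank two by integer
matrices of rank two and linear height. We have not found the extremal problem
for singular realizations in the literature. Poljak and Rohn \cite{PR} proved
that detecting a singular member of an interval matrix is NP-hard. In
Theorem~\ref{thm:hard} the input contains no numerical data, and every nonzero
entry has the same two permitted magnitudes.

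Two ideas in our proof are borrowed. Using a matching to turn a two-colouring
problem into a digraph problem goes back to Seymour \cite{Seymour}. Random
colouring of sets of logarithmic size is due to Erd\H{o}s \cite{Erdos}, and
its derandomization to Erd\H{o}s and Selfridge \cite{ES}. A similar
logarithmic threshold appears in Thomassen's work on even directed cycles
\cite{Thomassen}. The new combinatorial step is Lemma~\ref{lem:order}, which
shortens all long rows along one common order while keeping every row mixed.

\section{Signings and column orders}
\label{sec:orders}

In this section and the next, $A$ is an $m\times n$ pattern with $m=n+k$ and
$k\ge0$. We put
\[
  q=\lfloor\log_2m\rfloor+2,\qquad d=2q+4k.
\]
An \emph{entry} of a row means a nonzero entry. A \emph{matching} is a set of
entries in distinct rows and distinct columns.

\subsection{Normalization}

\begin{lemma}[Choice of support]
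\label{lem:support}
From a balancing signing of $A$, one can compute in polynomial time a nonempty
column set $J$, a signing $x\in\{\pm1\}^J$, and a matching with the following
properties. If $I$ is the set of rows having an entry in $J$, then $x$ mixes
every row of $A[I,J]$, and the matching lies in $A[I,J]$ and misses at most
$k$ of its rows.
\end{lemma}

\begin{proof}
Compute a maximum matching of $A$. Suppose first that it misses a column $c$.
Let $J$ be the set of columns reachable from $c$ by alternating paths. As there
is no augmenting path, every row of $I$ is matched to a column of $J$. Set
$x_c=1$ and search from $c$. When a row is first reached from a signed column,
sign its matched column so that their two terms are opposite. This mixes all
rows of $I$.

Now suppose that the matching covers every column. Let $x$ be the given
signing and $J$ its support. If $|I|>|J|+k$, the submatrix on the rows outside
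$I$ and the columns outside $J$ has fewer rows than columns. Regard it as a
rational matrix, compute a nonzero null vector $y$, and use $\sgn(y)$ for the
coordinates of $x$ outside $J$. Rows of $I$ stay mixed, and each other row is
mixed or has no terms. Thus we obtain a balancing signing with larger support.
After at most $n$ repetitions, $|I|\le|J|+k$. The matching entries in the
columns of $J$ then cover all but at most $k$ rows of $I$.
\end{proof}

To \emph{flip} a set of columns is to negate $x$ on that set.

\begin{lemma}[Random flips]
\label{lem:flips}
Suppose the columns have signs $\pm1$ and are partitioned into groups. Given
at most $m$ rows, each with entries in at least $q$ groups, one can find in
polynomial time a collection of groups whose flipping mixes all these rows.
\end{lemma}

\begin{proof}
In each row select $q$ entries from distinct groups. Flip the groups
independently with probability $1/2$. The expected number of rows whose
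selected terms all agree is at most $m2^{1-q}<1$. Decide the groups one at a
time without increasing the conditional expectation.
\end{proof}

\subsection{The ordering lemma}

\begin{lemma}[Ordering]
\label{lem:order}
Let $C$ be a pattern with column set $J$ and at most $m$ rows. Suppose we are
given a matching that misses at most $k$ rows and a signing in $\{\pm1\}^J$
that mixes every row. In polynomial time one can compute a linear order of $J$
and a signing in $\{\pm1\}^J$ such that every row has terms of both signs
among its last $d$ entries. A row with fewer than $d$ entries is taken whole.
\end{lemma}

\begin{proof}
We build the order from its beginning, deleting entries from $C$ as we go. A
row is \emph{long} if it currently has more than $d$ entries, and
\emph{short} otherwise. To \emph{place} a column is to append it to the order
and delete its entries from all long rows. Long rows therefore contain no
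placed columns. In each row, the deleted entries precede the remaining ones in
the final order. We maintain two invariants: no matching entry is deleted, and
the current signing $x$ mixes every current row.

Each round begins with the following definitions. Let $S$ be the set of
columns occurring in long rows, and let $O\subseteq S$ be the set of columns
matched to long rows. For a matched column $u$, choose a column $p(u)$ whose
term in the row matched to $u$ is opposite to that of $u$. For an unmatched
column put $p(u)=u$. In each unmatched row choose two columns with opposite
terms, called its \emph{anchors}. Let $T$ be the set of anchors, so
$|T|\le2k$.

Let $K$ consist of the columns on cycles of $p$, including fixed points,
together with all $p^i(t)$ for $t\in T$ and $i\ge0$. Then $p(K)\subseteq K$.
The \emph{depth} of $u$ is the least $i\ge0$ with $p^i(u)\in K$. Finally, put
\[
  P=O\cup T\cup p(O\cap K),
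\]
and note that $P\setminus O\subseteq K$.

\medskip\noindent
\emph{Case 1: $S\not\subseteq P$.} We place one column and repair the signing.
Choose $v\in S\setminus P$ of maximum depth, and define
\begin{align*}
  O_v&=\{a\in O:p(a)=v\},\\
  W&=\{u\in J:p^i(u)\in O_v\text{ for some }i\ge0\}.
\end{align*}
Since $v\notin P$, the set $O_v$ is disjoint from $K$. Hence $W$ is disjoint
from $K$, and all its columns have greater depth than $v$. The choice of $v$
gives $W\cap S\subseteq P$, and therefore
\begin{equation}
\label{eq:WS}
  W\cap S\subseteq O.
\end{equation}

Place $v$. No matching entry is deleted, because $v\notin O$. We will change
signs only on $W$, and this leaves every row not matched to $W$ mixed. Indeed,
the anchors of an unmatched row lie outside $W\cup\{v\}$. If a row is matched
to $u\notin W$, then also $p(u)\notin W$. Its entry in column $p(u)$ survives,
since otherwise $u\in O_v$.

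Erase the signs on $W$. As long as some unsigned $a\in W\cap O$ is matched to
a row with an entry in a signed column, sign $a$ so as to mix that row. When
this stops, let $U$ be the set of unsigned columns of $W\cap O$. By
\eqref{eq:WS}, the rows matched to $U$ have all their entries in $U$. They
were long before $v$ was placed, so each has at least $d\ge q$ entries.
Lemma~\ref{lem:flips}, with singleton groups and arbitrary initial signs,
gives signs on $U$ that mix these rows.

Now process $W\setminus O$ in order of increasing depth. Each such column $u$
lies outside $K$, so it is matched. Its row was short and still contains
$p(u)$, which has smaller depth and is already signed. Sign $u$ so as to mix
this row. Both invariants are restored, and we begin a new round.

\medskip\noindent
\emph{Case 2: $S\subseteq P$.} We treat all long rows at once and finish. Form
a graph on $J$ with an edge $\{u,p(u)\}$ for each $u\notin O$. A component
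$\Gamma$ has at most $|\Gamma\setminus O|$ edges and is connected. It
therefore contains at most one column of $O$.

We show that $P$ is spread over many components. For $u\in K$ put
\[
  \omega(u)=|\{u'\in K:p(u')=u\}|+|\{u\}\cap T|-1.
\]
Every column of $K\setminus T$ has a preimage in $K$, so $\omega\ge0$. Also
$\sum_{u\in K}\omega(u)=|T|\le2k$. At least $|\Gamma\cap K|-1$ columns of
$\Gamma\cap K$ lie outside $O$, and $p$ maps them into $\Gamma\cap K$. Each
column of $\Gamma\cap p(O\cap K)$ has a further preimage, in $O\cap K$. Thus
\begin{align*}
  \sum_{u\in\Gamma\cap K}\omega(u)
  &\ge|\Gamma\cap p(O\cap K)|+|\Gamma\cap T|-1\\
  &\ge|\Gamma\cap P|-2.
\end{align*}
Consequently, any $c$ components together contain at most $2c+2k$ columns of
$P$. Any $d$ columns of $P$ therefore meet at least $q+k$ components.

For each unmatched row, merge the parts containing its two anchors. Call the
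resulting parts groups. There are at most $k$ merges, so any $d$ columns of
$P$ meet at least $q$ groups. Every short row has two opposite terms in a
single group, namely at $u$ and $p(u)$ if it is matched to $u$, and at its
anchors otherwise. Flipping groups thus keeps the short rows mixed.

Append the unplaced columns in any order, and cut each long row down to its
last $d$ entries. These lie in $S\subseteq P$, so Lemma~\ref{lem:flips} mixes
all the cut rows. Every row now consists of at most $d$ final entries of the
original row, and it is mixed.

Case 1 places a new column each time, so there are at most $|J|+1$ rounds.
Each round takes polynomial time.
\end{proof}

\section{Constructing a witness of small height}
\label{sec:construction}

We first choose the magnitudes of the null vector.

\begin{lemma}[Harmonic weights]
\label{lem:weights}
Let $1\le g\le n$ and $\rho=(n+dg)/H_g$. One can compute in polynomial time
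integers $y_1,\dots,y_n\in[1,g]$ such that
\[
  dg+\sum_{l<j}y_l\le\rho y_j\qquad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
Put $t_0=dg$, $y_j=\lceil t_{j-1}/\rho\rceil$, and $t_j=t_{j-1}+y_j$. Only
the bound $y_j\le g$ needs proof. Consider the increasing function
\[
  \varphi(t)=\int_0^t\frac{\mathrm{d}s}{\lceil s/\rho\rceil}.
\]
On $[t_{j-1},t_j]$ the integrand is at most $1/y_j$, so
$\varphi(t_j)\le\varphi(t_{j-1})+1$. Since $\varphi(t_0)\le dg$, we obtain
\[
  \varphi(t_{j-1})\le dg+n=\rho H_g=\varphi(\rho g)
\]
for $j\le n$. Hence $t_{j-1}\le\rho g$ and $y_j\le g$.
\end{proof}

The next lemma shows that exact cancellation in integers costs only an
additive $3g$.

\begin{lemma}[Exact row cancellation]
\label{lem:row}
Let $y_l\in[1,g]$ be finitely many integers, with signs $\sigma_l\in\{\pm1\}$
such that $\Delta=\sum_l\sigma_ly_l\ge0$. Suppose that $\sigma_j=-1$. Then
there are integers $b_l$ with
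\[
  \sum_l\sigma_lb_ly_l=0,\qquad 1\le b_l\le\Delta/y_j+3g.
\]
They can be found in time polynomial in $g$ and the number of terms.
\end{lemma}

\begin{proof}
As $\Delta\ge0$, there is an index $i$ with $\sigma_i=+1$. Let
$\mu=\gcd(y_i,y_j)$. Choose integers $c_l\ge0$ of minimum sum such that
\[
  \Delta'=\Delta+\sum_l\sigma_lc_ly_l\equiv0\pmod\mu.
\]
A solution exists, since we may take every $c_l=\mu-1$. A minimum solution is
given by a shortest path from $\Delta$ to $0$ in $\Z/\mu\Z$ with steps
$\sigma_ly_l$, which breadth-first search finds. Thus
$\sum_lc_l\le\mu-1$ and $|\Delta'-\Delta|\le\mu g$.

Since $\mu$ divides $\Delta'$, there are integers $\alpha,\beta\ge0$ with
$\alpha y_j-\beta y_i=\Delta'$. Subtracting a multiple of $(y_i,y_j)$ from
$(\alpha,\beta)$, we may assume that $\alpha<y_i$ or $\beta<y_j$. In the first
case,
\[
  \beta=\frac{\alpha y_j-\Delta'}{y_i}\le y_j+\frac{\mu g}{y_i}\le2g.
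\]
In the second case,
\[
  \alpha=\frac{\Delta'+\beta y_i}{y_j}
  \le\frac{\Delta}{y_j}+\frac{\mu g}{y_j}+y_i\le\frac{\Delta}{y_j}+2g.
\]
In both cases $\alpha,\beta\le\Delta/y_j+2g$. Start with $b_l=1+c_l\le g$,
then add $\alpha$ to $b_j$ and $\beta$ to $b_i$. The signed sum becomes
$\Delta'-\alpha y_j+\beta y_i=0$.
\end{proof}

\section{Lower bounds and proofs of the height theorems}
\label{sec:lower}

Let $0\le k\le n-2$ and $s=k+1$. Define the $(n+k)\times n$ pattern $E_{n,k}$
by the following rows, with zeros in all unspecified positions.
\begin{enumerate}
\item[(a)] For $1\le i\le k$, a row with $+$ in column $i$ and $-$ in column
$i+1$.
\item[(b)] For $1\le i\le s$, a row with $+$ in column $i$ and $-$ in every
other column.
\item[(c)] For $s<j\le n$, a row with $+$ in column $j$ and $-$ in columns
$1,\dots,j-1$.
\end{enumerate}
The all-ones signing is balancing, so $E_{n,k}$ is dependent.

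\begin{lemma}[Forced growth]
\label{lem:lower}
Suppose that the real matrix $B\in\Q(E_{n,k})$ has all nonzero magnitudes in
$[1,h]$, and that $Bz=0$ for a real vector $z\ne0$. Then
\begin{equation}
\label{eq:growth}
  (1+1/h)^{n-s}\le(h+1)/s,
\end{equation}
and consequently
\begin{equation}
\label{eq:log}
  (h+1)\ln\frac{h+1}{s}\ge n-s.
\end{equation}
If $z$ is integral and $\|z\|\le g$, then also $hH_g\ge n-s-g$.
\end{lemma}

\begin{proof}
Rows (a) and (c) force every coordinate of $z$ to have the sign of $z_1$. We
may therefore assume that $z$ is positive. Write $Z_j=z_1+\dots+z_j$. Rows (c)
give
\begin{equation}
\label{eq:step}
  hz_j\ge Z_{j-1}\qquad(s<j\le n),
\end{equation}
so $Z_n\ge(1+1/h)^{n-s}Z_s$. Rows (b) give $(h+1)z_i\ge Z_n$ for $i\le s$,
and summing yields $(h+1)Z_s\ge sZ_n$. This proves \eqref{eq:growth}. The
inequality $\ln(1+1/h)\ge1/(h+1)$ then gives \eqref{eq:log}.

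Suppose that $z$ is integral and $\|z\|\le g$. By \eqref{eq:step}, the $n-s$
numbers $Z_s,\dots,Z_{n-1}$ lie in $(0,hg]$. Let $a\in\{1,\dots,g\}$. If
$j>s$ and $Z_{j-1}\in((a-1)h,ah]$, then $z_j\ge a$. This interval therefore
contains at most $h/a+1$ of the numbers. Summing over $a$ gives
$n-s\le hH_g+g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The lower bound is the last assertion of Lemma~\ref{lem:lower}.

For the upper bound, take the sign vector of the null vector in any witness.
Apply Lemma~\ref{lem:support} to it, and then apply Lemma~\ref{lem:order} to
$A[I,J]$. Let $x$ be the resulting signing, and number the columns of $J$ as
$1,\dots,|J|$ in the resulting order. With the weights of
Lemma~\ref{lem:weights}, put $z_j=x_jy_j$ on $J$ and $z_j=0$ elsewhere. Then
$z\ne0$ and $\|z\|\le g$.

Fix a row of $A[I,J]$ and let $\sigma_l$ be its terms. Negating all of them
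if necessary, assume that $\Delta=\sum_l\sigma_ly_l\ge0$. One of the last $d$
entries, say in column $j$, has $\sigma_j=-1$. Fewer than $d$ entries follow
it, so
\[
  \Delta\le dg+\sum_{l<j}y_l\le\rho y_j.
\]
Lemma~\ref{lem:row} gives positive integer magnitudes at most $\rho+3g$ that
make this row orthogonal to $z$. Do this for each row of $I$, and give
magnitude $1$ to all nonzero entries outside $A[I,J]$. Rows outside $I$ vanish
on $J$, so $Bz=0$. Every step is deterministic and, since $g\le n$, takes
polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute an initial witness by \cite[Theorem~1]{JGC}. Apply
Theorem~\ref{thm:tradeoff} with $k=0$ and $g=\lfloor n/\ln^2n\rfloor$, which
lies in $[1,n]$ for $n\ge3$. Here $dg=O(n/\ln n)$ and
$H_g\ge\ln(g+1)\ge\ln n-2\ln\ln n$. Hence
\[
  \|B\|\le\frac{n+O(n/\ln n)}{\ln n-2\ln\ln n}+\frac{3n}{\ln^2n},
\]
which gives the stated upper bound.

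For the lower bound, apply \eqref{eq:log} to $E_{n,0}$ with $h=\|B\|$. Either
$h+1\ge2n/\ln n$, or
\[
  h+1\ge\frac{n-1}{\ln(h+1)}\ge\frac{n-1}{\ln n-\ln\ln n+\ln2}.
\]
Each alternative gives the stated lower bound.
\end{proof}

\subsection{A worked example}

The only balancing signings of $E_{5,0}$ are $\pm(1,1,1,1,1)$. With either of
these as the null vector, row (b) requires height at least $4$. Allowing
$\|z\|=2$ lowers the height to $3$:
\[
\begin{pmatrix}
 3&-1&-1&-1&-1\\
 -1&2&0&0&0\\
 -1&-1&3&0&0\\
 -1&-1&-1&2&0\\
 -1&-1&-1&-1&3
\end{pmatrix}
\begin{pmatrix}2\\1\\1\\2\\2\end{pmatrix}=0.
\]
In the column order $2,3,4,5,1$, the weights are nondecreasing and the last
two terms of every row have opposite signs. Height $2$ is impossible for any
null vector, because $(3/2)^4>3$ contradicts \eqref{eq:growth}.

\section{Minimum height for a given pattern}
\label{sec:hard}

A square pattern $A$ has a witness with $\|B\|\le1$ exactly when $\det A=0$.
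For height $2$, we build a pattern in which singularity forces all but a few
magnitudes to prescribed values. The remaining magnitudes encode a subset.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The matrix $B$ is a certificate, so the problem is in NP. We reduce from the
NP-complete problem Subset Sum \cite{Karp}: given positive integers
$a_1,\dots,a_r,\tau$ in binary, decide whether some of the $a_i$ sum to
$\tau$.

Put $a_0=\tau+\sum_{i=1}^ra_i$. Let $\kappa$ be least with
$2^\kappa>\sum_{i=0}^ra_i$, and put
\[
  a_{r+1}=2^\kappa-\sum_{i=0}^ra_i,\quad L=\kappa+6,\quad N=\kappa+L-2.
\]
Let $\sigma_0=-1$, $\sigma_1=\dots=\sigma_r=1$, and $\sigma_{r+1}=0$.

We describe the pattern as a homogeneous linear system in which each nonzero
coefficient has its own magnitude in $\{1,2\}$. There is a source variable
$\xi$. Every other variable has one defining equation, with that variable on
the left and the earlier variables that \emph{feed} it on the right. All
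coefficients are positive, except as specified in (ii).
\begin{enumerate}
\item[(i)] There are $L+1$ layers of four variables. Each variable in the
first layer is fed by $\xi$, and each in a later layer by the whole preceding
layer. The last layer feeds a variable $w$.
\item[(ii)] For $0\le i\le r+1$, a variable $u_i$ is fed by $w$ and by the
term $\sigma_i\gamma_i\xi$, where $\gamma_i\in\{1,2\}$.
\item[(iii)] For each power $2^e$ in the binary expansion of $a_i$, there is a
chain of $N-e$ new variables. The first is fed by $u_i$, each later one is fed
by its predecessor, and the last is called $v_{i,e}$.
\item[(iv)] One final equation has $\beta\xi$ on the left, where
$\beta\in\{1,2\}$, and all the $v_{i,e}$ on the right.
\end{enumerate}
The pattern is square and has polynomial size. It is not SNS, since the
all-ones signing is balancing. The defining equations determine every variable
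from $\xi$. Thus a realization is singular exactly when (iv) holds for the
values determined by $\xi=1$. Let $R$ be $2^{N+1}$ times the right side of
(iv) at these values. The condition for singularity is
\begin{equation}
\label{eq:target}
  R=\beta\,2^{\kappa+L-1}.
\end{equation}

Apart from $\beta$ and the $\gamma_i$, call a magnitude \emph{standard} if it
is $2$ on a left side or $1$ on a right side. Suppose that all are standard.
There are $4^{L+1}$ paths from $\xi$ to $w$, each with $L+2$ steps, so
$w=2^L$. Hence $2^{N+1}v_{i,e}=2^e(2^L+\sigma_i\gamma_i)$, and
\begin{equation}
\label{eq:standard}
  R=2^{\kappa+L}+\sum_{i=0}^{r}\sigma_ia_i\gamma_i
  \ge2^{\kappa+L}-2^{\kappa+1}.
\end{equation}

Keep the $\gamma_i$ fixed. Making magnitudes nonstandard lowers no variable,
because every right side is positive. A nonstandard magnitude in (i) doubles
the contribution of at least one sixteenth of the paths to $w$, so it raises
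$w$ by at least $2^{L-4}$. A nonstandard magnitude in (ii), (iii), or (iv)
raises some summand of $R$ by at least $2^L-2$. In either case $R$ increases
by at least $2^{L-4}=2^{\kappa+2}$. By \eqref{eq:standard} it then exceeds
$2^{\kappa+L}$, and \eqref{eq:target} fails.

A singular realization therefore has only standard magnitudes. For these,
\eqref{eq:standard} shows that \eqref{eq:target} holds exactly when $\beta=2$
and
\[
  \sum_{i=1}^ra_i\gamma_i=a_0\gamma_0.
\]
The choice $\gamma_0=2$ is impossible because $\tau>0$. For $\gamma_0=1$, the
equation is $\sum_{i=1}^ra_i(\gamma_i-1)=\tau$. It is solvable exactly when
the Subset Sum instance is.
\end{proof}

\section{Consequences}
\label{sec:consequences}

Increasing the height of the null vector helps until it reaches roughly
$n/(k+1)$. Beyond that point it has no effect on the leading term.

\begin{corollary}[Uniform trade-off]
\label{cor:uniform}
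Let $k\ge0$ and $\theta=n/(k+1)$. As $\theta\to\infty$, uniformly over all
integers $g\ge1$,
\[
  f(n,k,g)=(1+o(1))\,\frac{n}{H_{\min\{g,\lfloor\theta\rfloor\}}}.
\]
In particular, with unrestricted null vectors the worst-case height is
$(1+o(1))\,n/\ln\theta$.
\end{corollary}

\begin{proof}
Put $g_0=\lfloor n/(d\ln\theta)\rfloor$. Since $d=O(k+\ln n)$ and
$\theta\le n$, we have $n/d=\Omega(\theta/\ln\theta)$. Also $n/d\le\theta$.
Thus $H_{g_0}\sim H_{\lfloor\theta\rfloor}\sim\ln\theta$.

For $g\le g_0$, we have $dg\le n/\ln\theta=o(n)$ and $gH_g=O(n/d)=o(n)$. Both
bounds in Theorem~\ref{thm:tradeoff} are then $(1+o(1))\,n/H_g$.

For $g>g_0$, put $h=f(n,k,g)$. Then
$h\le f(n,k,g_0)=(1+o(1))\,n/\ln\theta$. In particular $h+1\le n$ for large
$\theta$, so \eqref{eq:log} gives $h+1\ge(n-k-1)/\ln\theta$.
\end{proof}

The definition of SNS quantifies over all positive magnitudes. Our bounds show
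how much of that range is needed.

\begin{corollary}[Range of magnitudes]
\label{cor:range}
Let $r_n$ be the infimum of the numbers $h\ge1$ with the following property:
a pattern $A$ of order $n$ is SNS whenever all real matrices in $\Q(A)$ with
nonzero magnitudes in $[1,h]$ are nonsingular. Then
\[
  r_n=\frac{n}{\ln n}+\Theta\!\left(\frac{n\ln\ln n}{\ln^2n}\right).
\]
\end{corollary}

\begin{proof}
The witnesses of Theorem~\ref{thm:main} give the upper bound. The proof of the
lower bound in that theorem uses only \eqref{eq:log}, which holds for real
matrices.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the worst case, a singular integer realization of a non-SNS pattern needs
$\log_2n-\log_2\ln n+O(1)$ bits for its largest entry, and this size can be
reached in polynomial time. For square patterns we have determined the leading
term of the height and the order of the second term. The constant in the
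second term remains open between $1$ and $2$; the gap comes from the
logarithmic row length in Lemma~\ref{lem:order}. We also leave open how well
the minimum height of an individual pattern can be approximated.

\end{document}
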